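\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Comb}{\mbox{\tt Comb}}
\newcommand{\Leap}{\mbox{\tt LeapFrog}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Ton}{T_{\mathrm{online}}}

\begin{document}

\title{The Beachcombers' Problem:\\ Search Power as an Expected Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Beachcombers' Problem, $n$ robots leave the same endpoint of a segment and must jointly search all of it. Robot $r_i$ has searching speed $s_i$ and walking speed $w_i$, where $0<s_i<w_i$. Czyzowicz, G\k{a}sieniec, Georgiou, Kranakis and MacQuarrie determined the best possible speed of a schedule, called the \emph{search power}, and showed that an optimal schedule can be computed in $O(n\log n)$ arithmetic steps.

We give a short proof of their theorem. The search power is the expected maximum of independent random variables, the $i$-th of which equals $w_i$ with probability $s_i/w_i$ and $0$ otherwise. With this description, a single induction bounds the speed of every schedule, without any normal form or exchange argument.

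The same description shortens the analysis of their online algorithm for segments of unknown integer length. Its competitive ratio of $2$ follows from a one-line estimate. When all walking speeds are equal, its exact ratio, which increases with $n$ to about $1.29843$, follows from the inequality of arithmetic and geometric means.

\vspace{0.2cm}
\noindent
{\bf Key words and phrases.}
Competitive Ratio, Expected Maximum, Mobile Robots, Schedule, Searching, Walking.
\end{abstract}

\section{Introduction}

A team of robots stands at one end of a segment, every point of which has to be inspected. A robot can \emph{search}, which is slow, or \emph{walk}, which is faster but inspects nothing. Both speeds vary from robot to robot. The \emph{Beachcombers' Problem}, introduced by Czyzowicz et al.~\cite{CGGKM}, asks how the team should share the work so as to finish as early as possible.

The answer given in~\cite{CGGKM} is easy to state. Each robot searches one interval, faster walkers go farther, and all robots stop at the same moment. The work lies in showing that nothing else does better, since a general schedule may interleave the robots' shares in any way. We show that this takes only a few lines once the ratio of a robot's two speeds is read as a probability.

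\subsection{Preliminaries}

The robots $r_1,\ldots,r_n$ are indexed by $N=\{1,\ldots,n\}$ and have speeds $0<s_i<w_i$. We write
$$
p_i=\frac{s_i}{w_i}\in(0,1),\qquad x^+=\max\{x,0\},
$$
and $|U|$ for the total length of a finite union $U$ of intervals.

All robots are at the point $0$ at time $0$. They move continuously in $[0,\infty)$, in either direction, and may pass one another. A \emph{schedule} with finishing time $T$ divides $[0,T]$ into finitely many closed intervals. During each of them, robot $r_i$ is either in walking mode, with speed at most $w_i$, or in searching mode, with speed at most $s_i$. A point is \emph{searched} when a robot visits it in searching mode. Robots may wait, and a point may be searched more than once. Running times count arithmetic operations and comparisons, as in~\cite{CGGKM}.

\begin{definition}[Beachcombers' Problem]
Given the robots and $L>0$, find a schedule that searches all of $[0,L]$ and has the least possible finishing time $\Topt$. Its \emph{speed} is $L/\Topt$.
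\end{definition}

\begin{definition}[Online Beachcombers' Problem]
The length $L$ is a positive integer unknown to the robots, so they follow one infinite schedule on $[0,\infty)$. Let $\Ton$ be the time at which it completes the search of $[0,L]$. The \emph{competitive ratio} of an online algorithm is the supremum of $\Ton/\Topt$ over all such $L$ and all collections of robots under consideration.
\end{definition}

\subsection{Related Work}

The algorithms \Comb\ and \Leap, and the theorems about them that we prove, are due to Czyzowicz et al.~\cite{CGGKM}; our references are to the arXiv version. Their proof of optimality brings an optimal schedule into a normal form. After removing repeated searches, it makes each robot's share contiguous, equalizes the finishing times, puts every robot to work, and sorts the robots by exchanging neighbors. A recurrence for the shares is then solved. Their analysis of equal walking speeds studies the critical points of a function of $n$ variables, and then the dependence of a maximizer on $n$. Bampas et al.~\cite{BCIK} later proved that \Leap\ is an optimal online algorithm for integer lengths.

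The same ordering rule occurs in scheduling. Divisible loads on a star network have a similar normal form~\cite{BCLRY}. Moreover, once each robot is known to search a single interval, what remains is to order a composition of increasing affine maps. Kawase, Makino and Seimi~\cite{KMS} solve that problem by exchanging neighbors, extending earlier work on time-dependent scheduling. They also express the value of a stopping problem as a composition of maps $x\mapsto\E\max\{X_i,x\}$, which is close to the equality case of our Lemma~\ref{lem:power}.

Two ideas are borrowed from optimal stopping. Bounding all strategies at once by an expected maximum, in place of an exchange argument, is how Kleinberg, Waggoner and Weyl~\cite{KWW} treat Weitzman's Pandora's box problem. The estimate $\max_i X_i\le S+\sum_i(X_i-S)^+$ is standard in threshold proofs of the prophet inequality (see Samuel-Cahn~\cite{SC}). We know of no earlier use of either idea for two-speed robots. Our proofs do not rely on any result from the cited papers.

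\subsection{Outline and Results of the Paper}

Section~\ref{sec:offline} contains the entire proof of the main theorem (Theorems~1 and~2 of~\cite{CGGKM}): \Comb\ is optimal among all schedules, it takes $O(n\log n)$ steps, and its speed is the search power. The proof conditions on one random variable and then inducts by removing the robot that searches the rightmost point. No schedule is ever modified, and the existence of an optimal one is not assumed.

Section~\ref{sec:online} recalls \Leap. Section~\ref{sec:ratio} derives its competitive ratios for arbitrary and for equal walking speeds (Theorems~4 and~5 and Proposition~1 of~\cite{CGGKM}). Section~\ref{sec:conclusion} concludes.

\section{Searching a Segment of Known Length}\label{sec:offline}

We first define the search power and show that it bounds every schedule. We then check that \Comb\ meets the bound.

\subsection{Properties of the Search Power}

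\begin{definition}[Search Power]
Let $X_1,\ldots,X_n$ be independent, with $X_i=w_i$ with probability $p_i$ and $X_i=0$ otherwise. The \emph{search power} of $A\subseteq N$ is
$$
g(A)=\E\max_{i\in A}X_i,\qquad g(\emptyset)=0.
$$
\end{definition}

Formula~\eqref{eq:closed} below shows that this agrees with the definition in~\cite{CGGKM}. The random variables serve only the analysis; all schedules are deterministic.

\begin{lemma}\label{lem:power}
For every $A\subseteq N$ and $j\in A$,
$$
g(A)\ \ge\ s_j+(1-p_j)\,g(A\setminus\{j\}),
$$
with equality if $w_j=\max_{i\in A}w_i$.
\end{lemma}

\begin{proof}
With probability $p_j$ we have $X_j=w_j$. The maximum is then at least $w_j$, and it equals $w_j$ if $r_j$ is a fastest walker in $A$. With probability $1-p_j$ we have $X_j=0$, and by independence the maximum then has mean $g(A\setminus\{j\})$. Finally, $p_jw_j=s_j$.
\qed
\end{proof}

\begin{lemma}\label{lem:bound}
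Fix any schedule with finishing time $T$. For $A\subseteq N$, let $U_A$ be the set of points searched by the robots in $A$. Then $|U_A|\le T\,g(A)$.
\end{lemma}

\begin{proof}
We use induction on the size of $A$. The claim is clear if $U_A$ is empty, in particular if $A=\emptyset$. Otherwise $U_A$, a finite union of compact intervals, has a rightmost point. Choose $j\in A$ such that $r_j$ searches this point, and put
$$
B=A\setminus\{j\},\qquad b=|U_B|,\qquad c=|U_A\setminus U_B|.
$$
On its way from $0$ to that point, $r_j$ visits all of $U_B$, so it spends time at least $b/w_j$ in $U_B$. It also searches all of $U_A\setminus U_B$, so it spends time at least $c/s_j$ there. The two sets are disjoint, hence $b/w_j+c/s_j\le T$, that is, $c\le Ts_j-p_jb$. By the induction hypothesis and Lemma~\ref{lem:power},
$$
|U_A|=b+c\ \le\ Ts_j+(1-p_j)\,b\ \le\ T\bigl(s_j+(1-p_j)\,g(B)\bigr)\ \le\ T\,g(A).
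$$
This completes the induction.
\qed
\end{proof}

\subsection{The Optimal Schedule and Its Speed}

In our notation, the offline algorithm of~\cite{CGGKM} reads as follows.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm \Comb};\\
1.\quad Renumber the robots so that $w_1\le\cdots\le w_n$;\\
2.\quad $g_0\leftarrow0$; {\bf for} $k\leftarrow1$ {\bf to} $n$ {\bf do} $g_k\leftarrow s_k+(1-p_k)g_{k-1}$;\\
3.\quad $T\leftarrow L/g_n$;\\
4.\quad Each $r_k$ walks to $Tg_{k-1}$ and then searches up to $Tg_k$, both at full speed.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
For any $L>0$ and any $n$ robots starting at $0$ with speeds $0<s_i<w_i$, Algorithm \Comb\ computes an optimal schedule for $[0,L]$ in $O(n\log n)$ steps. If $w_1\le\cdots\le w_n$, the optimal speed is
\begin{equation}\label{eq:closed}
\frac{L}{\Topt}\ =\ g(N)\ =\ \sum_{k=1}^n s_k\prod_{j=k+1}^n\Bigl(1-\frac{s_j}{w_j}\Bigr).
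\end{equation}
\end{theorem}

\begin{proof}
The equality case of Lemma~\ref{lem:power} gives $g_k=g(\{1,\ldots,k\})$. In particular $0=g_0\le g_1\le\cdots\le g_n=g(N)$, so the intervals $[Tg_{k-1},Tg_k]$ cover $[0,L]$. Since $g_k-g_{k-1}=s_k(1-g_{k-1}/w_k)$, robot $r_k$ finishes at time
$$
\frac{Tg_{k-1}}{w_k}+\frac{T(g_k-g_{k-1})}{s_k}\ =\ T\ =\ \frac{L}{g(N)}.
$$
By Lemma~\ref{lem:bound} with $A=N$, no schedule searches $[0,L]$ sooner. Unrolling the recurrence of line~2 gives the sum in~\eqref{eq:closed}. Sorting takes $O(n\log n)$ steps and the rest takes $O(n)$.
\qed
\end{proof}

\section{The Online Algorithm}\label{sec:online}

In \Leap, a subset of the robots, the \emph{swarm}, divides each unit interval in the same way and reassembles at every integer point. From now on we number the robots in the opposite order, $w_1\ge\cdots\ge w_n$, and put
$$
q_i=\frac{p_i}{1-p_i},\qquad
S_k=\frac{\sum_{i\le k}q_iw_i}{1+\sum_{i\le k}q_i}\quad(0\le k\le n).
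$$
Since $1/s_i-1/w_i=1/(q_iw_i)$, the algorithm of~\cite{CGGKM} takes the following form.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm \Leap};\\
1.\quad $k\leftarrow0$; {\bf while} $k<n$ and $S_k<w_{k+1}$ {\bf do} $k\leftarrow k+1$;\\
2.\quad $S\leftarrow S_k$; {\bf for} $i\leftarrow1$ {\bf to} $k$ {\bf do} $c_i\leftarrow q_i(w_i-S)/S$;\\
3.\quad Cut each of $[0,1],[1,2],\ldots$ into consecutive pieces of lengths $c_1,\ldots,c_k$;\\
4.\quad Each $r_i$ with $i\le k$ moves right at full speed, searching the $i$-th piece\\
\phantom{4.}\quad of every unit interval and walking the rest. The other robots stay at $0$.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:swarm}
The number $S$ is positive and satisfies
\begin{equation}\label{eq:swarm}
S=\sum_{i=1}^n q_i\,(w_i-S)^+.
\end{equation}
For every positive integer $L$, \Leap\ completes the search of $[0,L]$ at time $L/S$. Consequently $\Ton/\Topt=g(N)/S$.
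\end{lemma}

\begin{proof}
As $S_0=0$, the loop ends with $k\ge1$ and $0\le S_{k-1}<w_k$. The number $S=S_k$ is an average of $S_{k-1}$ and $w_k$ with positive weights, so $0<S<w_i$ for $i\le k$. The stopping rule gives $w_i\le S$ for $i>k$. Thus~\eqref{eq:swarm} is the definition of $S_k$ rearranged, and the $c_i$ are positive with sum $1$. Each robot of the swarm crosses a unit interval in time
$$
\frac{1-c_i}{w_i}+\frac{c_i}{s_i}=\frac1{w_i}+\frac{c_i}{q_iw_i}=\frac1S.
$$
Hence they all reach $L$ at time $L/S$, just as $r_k$ completes the last piece. The ratio follows from Theorem~\ref{thm:main}.
\qed
\end{proof}

\section{Competitiveness of the Online Algorithm}\label{sec:ratio}

It remains to compare $g(N)$ with $S$. We begin with arbitrary speeds.

\begin{theorem}\label{thm:two}
For every collection of robots and every positive integer $L$, \Leap\ satisfies $\Ton<2\Topt$. The constant $2$ cannot be lowered, even for two robots.
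\end{theorem}

\begin{proof}
Take expectations in $\max_iX_i\le S+\sum_i(X_i-S)^+$. Since $p_i<q_i$ and $w_1>S$, identity~\eqref{eq:swarm} gives
$$
g(N)\ \le\ S+\sum_{i=1}^n p_i(w_i-S)^+\ <\ S+\sum_{i=1}^n q_i(w_i-S)^+\ =\ 2S.
$$
For tightness we use the example of~\cite{CGGKM}. Given $0<\epsilon<1$, let $(s_1,w_1)=(1,(2-\epsilon)/\epsilon)$ and $(s_2,w_2)=(1-\epsilon/2,1)$. Then $S_1=s_1=w_2$, so $S=1$, whereas Lemma~\ref{lem:power} gives $g(N)=s_1+(1-p_1)s_2=2-\epsilon$.
\qed
\end{proof}

For equal walking speeds, $S$ depends only on the sum of the $q_i$, and $g(N)$ only on the product of the $1+q_i$. This identifies the worst case.

\begin{theorem}\label{thm:uniform}
For $n$ robots with a common walking speed and segments of integer length, the competitive ratio of \Leap\ is
$$
\alpha_n=\max_{Q>0}F_n(Q),\qquad
F_n(Q)=\Bigl(1+\frac1Q\Bigr)\Bigl(1-\Bigl(1+\frac Qn\Bigr)^{-n}\Bigr).
$$
It is attained with equal searching speeds and is strictly increasing in $n$. Moreover, $\alpha_2=9/8$,\footnote{Theorem~5 of~\cite{CGGKM} prints $1.115$; the appendix there has the correct value $9/8=1.125$.} $\alpha_3\approx1.17605$, $\alpha_4\approx1.20386$, and
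$$
\lim_{n\to\infty}\alpha_n=\max_{Q>0}\,(1+1/Q)(1-e^{-Q})\approx1.29843.
$$
\end{theorem}

\begin{proof}
Rescale time so that every $w_i=1$, and put $Q=\sum_iq_i$. By~\eqref{eq:swarm}, $S=Q/(1+Q)$. Now $g(N)$ is the probability that some $X_i$ is nonzero, and $1-p_i=1/(1+q_i)$. The inequality of arithmetic and geometric means therefore gives
$$
\frac{g(N)}S=\Bigl(1+\frac1Q\Bigr)\Bigl(1-\prod_{i=1}^n\frac1{1+q_i}\Bigr)\ \le\ F_n(Q).
$$
For any $Q>0$, equality holds when every $q_i=Q/n$, that is, $s_i=Q/(n+Q)$. Hence $\alpha_n=\sup_QF_n(Q)$.

Since $(1+Q/n)^n$ increases strictly to $e^Q$, the values $F_n(Q)$ increase strictly from $F_1(Q)=1$ to $F(Q)=(1+1/Q)(1-e^{-Q})$. Each $F_n$ is at least $1$ and tends to $1$ as $Q\to0$ and as $Q\to\infty$, so its supremum is attained. It follows that $\alpha_n$ increases strictly, with limit $\sup_n\sup_QF_n(Q)=\sup_QF(Q)$.

Only the numerical values remain. The derivative $F'(Q)$ has the sign of $1-(e^Q-1-Q)/Q^2$, which by the exponential series decreases from $1/2$ to $-\infty$. So $F$ is largest at the positive root $Q\approx1.79328$ of $e^Q=1+Q+Q^2$, where $F\approx1.29843$. For finite $n$, the substitution $u=(1+Q/n)^{-1}\in(0,1)$ gives
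$$
F_n=1+\frac{u+\cdots+u^{n-1}-(n-1)u^n}{n}.
$$
For $n=2,3,4$ the critical points satisfy $2u=1$, $6u^2=1+2u$ and $12u^3=1+2u+3u^2$, respectively. The unique positive roots are $1/2$, $(1+\sqrt7)/6$ and approximately $0.67753$, and they yield the stated values.
\qed
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Writing the search power as an expected maximum gives short proofs of the optimality of \Comb\ and of both competitive ratios of \Leap. The geometry enters the upper bound at one place: in Lemma~\ref{lem:bound}, the robot that searches the rightmost point must cross everything that the others search. This fails if the robots start at different points or if the domain branches. It would be interesting to know whether an expected maximum still gives useful bounds in those settings.

\end{document}
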